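# Inscribed Ellipsoids and the Complexity of Derivative-Free Convex Optimization under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors and an additive term $n$, how many function evaluations are needed to minimize a convex, 1-Lipschitz function to accuracy $\varepsilon$ over any given polytope in $\mathbb R^n$. The answer is $q^2$, where $q$ is the maximum of $\sum_j\log(1+\sigma_j/\varepsilon)$ over the ellipsoids inscribed in the polytope and the $\sigma_j$ are their semi-axes. The logarithms involve only the number of constraints and the ratio of the diameter to $\varepsilon$.

The upper bound is attained by a randomized method that only compares feasible points. It makes about $q$ cuts and spends about $q$ comparisons on each, even when $q$ is much smaller than $n$. The lower bound holds for all randomized methods, including those that see exact values at infeasible points. We count queries to a noiseless function, not arithmetic operations.

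**Keywords:** Derivative-free optimization, linear constraints, unrelaxable constraints, comparison oracle, oracle complexity, cutting planes, inscribed ellipsoids.

## 1 Introduction

We are interested in the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n: c_i^\top x\le d_i,\ i=1,\dots,m\},\tag{1}$$

where the $c_i$ are nonzero and $\Omega$ is a known bounded polytope with nonempty interior and diameter $D$. In particular, $m>n$. The function $f$ is convex and 1-Lipschitz on $\Omega$, possibly nonsmooth. Given $0<\varepsilon\le D$, we look for an *$\varepsilon$-solution*, that is, a feasible point whose value is within $\varepsilon$ of the minimum.

Diouane, Gratton, and Vicente [6] developed evolution strategies for problems whose constraints are unrelaxable, so that $f$ is available only in $\Omega$. Their linearly constrained solvers rank Gaussian samples, reject or project the infeasible ones, and average the best. When no feasible point is supplied, they start from the center of the largest inscribed ellipsoid. Their theory covers nonconvex functions and is asymptotic, while efficiency is assessed experimentally, in multiples of $n+1$ evaluations. This raises the question of how many evaluations a given set of linear constraints requires, and of how much is lost by using only rankings of feasible points. We answer it for convex problems.

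Let $N_{\rm val}$ be the least number of exact evaluations with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$, for every $f$ as above. Define $N_{\rm cmp}$ in the same way for *comparisons*, each of which tells whether $f(x)\le f(x')$ for two chosen points of $\Omega$. Clearly $N_{\rm val}\le 2N_{\rm cmp}$.

Stationarity and complexity results for direct search under linear constraints [9, 14] concern smooth functions and depend on the generators of tangent cones. For convex functions, the general upper bounds are $\tilde O(n^2)$ evaluations [15, 19] and $O(nD^2/\varepsilon^2)$ evaluations [7, 21]. The latter improves on sets such as the simplex when mirror descent is used. Cutting-plane methods have also been implemented with comparisons [11, 20, 24]. Kerger [12], for deterministic methods, and Zhang, Zhang, Qi, and Lin [25], for randomized ones, recently proved nearly matching lower bounds on the Euclidean ball. When subgradients are available, the shape of the feasible set can be exploited beyond what mirror descent achieves [4, 17], but estimating a complete subgradient takes about $n$ evaluations. To our knowledge, $N_{\rm val}$ had not been determined even for boxes with arbitrary side lengths.

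Let $\mathbb B$ be the unit ball, and set

$$q=q(\Omega,\varepsilon)=\max\{\log\det(I+S/\varepsilon):\ S\succeq0,\ x+S\mathbb B\subseteq\Omega\},\qquad \Lambda=\log(2mD/\varepsilon).\tag{2}$$

The inclusion means $c_i^\top x+\|Sc_i\|\le d_i$ for all $i$, so (2) is a convex program in $(x,S)$. We prove that, for an absolute constant $C$,

$$\frac{q^2}{C\Lambda^{7}}-n\ \le\ N_{\rm val}\ \le\ 2N_{\rm cmp}\ \le\ C\Lambda^{23}(1+q)^2 .\tag{3}$$

Thus $n+N_{\rm val}$, $n+N_{\rm cmp}$, and $n+q^2$ agree up to powers of $\Lambda$, for every polytope and every accuracy. No nondegeneracy is assumed. The lower bound allows infeasible evaluations, so at this precision neither rank-based selection nor unrelaxability has a cost.

The quantity $q$ is often explicit.

- For a box with half-widths $b_j$, Hadamard's inequality gives $q=\sum_j\log(1+b_j/\varepsilon)$.
- For the simplex $\{x\ge0:\sum_jx_j\le1\}$, every feasible $S$ has trace at most 1 and $S=I/(2n)$ is feasible. Hence $q$ is of order $n\log(1+1/(n\varepsilon))\le1/\varepsilon$.
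- For Cartesian products, $q$ is additive by Fischer's determinant inequality.

For instance, let $\Omega\subset\mathbb R^n$ be the product of $[0,1]^j$ and a simplex, with $j=1/\varepsilon=n^{2/3}$. The complexity is then $n^{4/3}$ up to logarithms. The general bounds give $n^2$, and merely estimating $j$ complete subgradients costs $n^{5/3}$.

The upper bound is the main contribution. It comes from a soft version of the center-of-gravity method (see [1]), whose iterate is, as in [6], a mean of projected points. Each cut is estimated from so few directions that it may exclude the minimizer. These errors need not average out, because a cutting-plane method keeps reweighting old cuts in response to later ones. We control them by imposing linear constraints on the weights, at randomly chosen thresholds, and we prove that few such constraints are ever needed.

Section 2 presents and analyzes the method in terms of linear measurements of cuts. Section 3 implements it by comparisons, Section 4 proves the lower bound, and Section 5 concludes. Norms are Euclidean unless marked otherwise, and $C$ denotes absolute constants that may change from line to line.

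## 2 A cutting-plane method with sketched cuts

Let $L=\lceil C_0\Lambda\rceil$, where $C_0$ is a sufficiently large absolute constant. The constants $C$ of this section do not depend on $C_0$. Rescaling $x$ and $f$ by the same factor, we assume that $\varepsilon=28L$. Put

$$\rho=2q(\Omega,1)+2,\qquad K=\lceil\rho L^5\rceil,\qquad M=KL^{10}.$$

Since $q(\Omega,1)\le\varepsilon\, q(\Omega,\varepsilon)$, we have $K\le CL^6(1+q)$. Since $q(\Omega,1)\le n\log(1+D)$, the numbers $m,D,K,M$ are all at most $e^{L/20}$. We use this fact without further mention.

The method accesses the problem as follows. When it selects a point $x_s\in\Omega$, a hidden vector $g_s$ with $\|g_s\|\le1$ is generated, which may depend on the whole past. A *measurement* of $g_s$ along $v$, made at any later time, returns a number $[g_s^\top v]$ within $e^{-L}\|v\|$ of $g_s^\top v$.

### 2.1 The geometry of the feasible region

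The first lemma is a variant of John's theorem [10]. Outside a subspace of dimension at most $\rho$, the polytope is contained in the hull of $m$ vectors of length at most $\rho$. We write $P_V$ for the orthogonal projector onto $V$.

**Lemma 2.1** *After a translation that places the origin in $\Omega$, there are a subspace $E$ with $\dim E\le\rho$, vectors $a_1,\dots,a_m\in E^\perp\cap\mathbb B$, and an affine map $p$ from $\Omega$ to the probability simplex of $\mathbb R^m$ such that*

$$P_{E^\perp}y=\rho\sum_{i=1}^m p_i(y)\,a_i\qquad\text{for all }y\in\Omega.\tag{4}$$

**Proof.** Maximize $\log\det(I+S)+\frac1n\log\det S$ over the inscribed ellipsoids, and take the optimal center as origin. The optimal $S$ is positive definite and Slater's condition holds. Hence there are multipliers $\lambda_i\ge0$, with $d_i=\|Sc_i\|$ whenever $\lambda_i>0$, such that

$$\sum_i\lambda_ic_i=0,\qquad \tfrac12(SW+WS)=H,$$

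where $W=\sum_i\lambda_ic_ic_i^\top/\|Sc_i\|$ and $H=(I+S)^{-1}+S^{-1}/n$. The unique solution of this Lyapunov equation is $W=HS^{-1}$.

For $y\in\Omega$ we obtain

$$\sum_i\lambda_i(d_i-c_i^\top y)=\sum_i\lambda_i\|Sc_i\|=\operatorname{tr}(SH)=:\tau ,$$

and $\tau\le\log\det(I+S)+1\le\rho/2$. So $p_i(y)=\lambda_i(d_i-c_i^\top y)/\tau$ defines a probability vector. Moreover $\tau\sum_ip_i(y)c_i/\|Sc_i\|=-Wy$, that is,

$$y=-\tau\sum_ip_i(y)\,H^{-1}Sc_i/\|Sc_i\|.$$

Let $E$ be spanned by the eigenvectors of $S$ with eigenvalues above 1. Then $\dim E\le q(\Omega,1)/\log2\le\rho$ and $\|P_{E^\perp}H^{-1}\|\le2$. Take $a_i=-(\tau/\rho)P_{E^\perp}H^{-1}Sc_i/\|Sc_i\|$. ■

### 2.2 The algorithm

Let $V$ be a subspace with orthonormal basis $(v_j)$, and let $\gamma_1,\dots,\gamma_N$ be fresh independent standard Gaussian vectors in $V^\perp$. A *$(V,N)$-sketch* of a hidden vector $g$ is

$$\sum_j[g^\top v_j]\,v_j+\frac1N\sum_{l=1}^N[g^\top\gamma_l]\,\gamma_l .$$

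It costs $\dim V+N$ measurements. Its *exact version* $g^\sharp$ is the same expression without the brackets. The vector $g^\sharp-g$ is orthogonal to $V$ and has mean zero. Products of Gaussian variables are subexponential [22, Section 2.7], so

$$\mathbb E\exp\big(v^\top(g^\sharp-g)\big)\le\exp(C\|v\|^2/N)\qquad\text{if }\|v\|\le N/C.\tag{5}$$

The method stores affine cuts $h_s(y)=\hat g_s^\top(y-x_s)+b_s$, $s=1,\dots,T$, where $\hat g_s$ is a sketch of $g_s$. They are penalized by the function $\varphi(t)$ that equals $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Let

$$R(y)=\rho\sum_ip_i(y)\log(mp_i(y))\in[0,\rho\log m].$$

For $x\in\mathbb R^n$ and a vector of shifts $\beta\in\mathbb R^K$, define

$$U_T(x,\beta)=\min_{y\in\Omega}\Big\{\tfrac12\|x-y\|^2+R(y)+\sum_{s\le T}\varphi(h_s(y)+\beta_s)\Big\}.\tag{6}$$

This function is jointly convex. Its unique minimizer $y$ is a regularized projection of $x$ onto $\Omega$.

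Each index $i\le m$ receives an integer *level* $\ell_i\ge1$. The method also maintains a set $\mathcal I$ of *active* indices, each with a vector $w_i\in\mathbb R^K$. Its potential is $\Phi_{T,\mathcal I}=-\log Z_{T,\mathcal I}$, where

$$Z_{T,\mathcal I}(\beta)=\frac{e^{L|\mathcal I|}}{(2\pi)^{n/2}}\int_{\mathbb R^n}\int_{\mathbb R_+^{\mathcal I}}\exp\Big(-U_T\Big(x,\beta-\sum_{i\in\mathcal I}u_iw_i\Big)-10\sum_{i\in\mathcal I}\ell_iu_i\Big)\,du\,dx .\tag{7}$$

The integral is finite because $U_T\ge\operatorname{dist}(x,\Omega)^2/2$. Let $\nu_{T,\mathcal I}$ be the log-concave probability measure on $(x,u)$ whose density is proportional to the integrand at $\beta=0$. Let $y(x,u)$ be the corresponding minimizer in (6).

As shown below, $\alpha=\nabla\Phi_{T,\mathcal I}(0)$ is a vector of weights on the cuts. The accumulated error $\sum_s\alpha_s(\hat g_s-g_s)$ must be kept small along every $a_i$, and the variable $u_i$ enforces this for index $i$. The error is estimated by the binary-tree scheme for running sums (see [8]). For $k\ge1$, let $k^-$ be $k$ minus the largest power of two dividing $k$.

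**Algorithm 2.1 Cutting planes with sketched cuts**

**Initialization:** Draw independent levels with $\mathbb P(\ell_i=L-j)=2^{-j-1}$, $j=0,1,\dots$, and stop if one of them is below 1. Set $T=0$ and $\mathcal I=\emptyset$.

**For $k=0,\dots,K-1$:**

1. **Error Estimation:** Let $\alpha_k=\nabla\Phi_{T,\mathcal I}(0)$. If $k=0$, set $\tilde\zeta_0=0$. Otherwise let $\Delta=\alpha_k-\alpha_{k^-}$, compute a fresh $(\{0\},\lceil L^4(1+\|\Delta\|^2)\rceil)$-sketch $\tilde g_s$ of each $g_s$, $s\le T$, and set
$$\tilde\zeta_k=\tilde\zeta_{k^-}+\sum_{s\le T}\Delta_s(\hat g_s-\tilde g_s).$$

2. **Activation:** Call $i\notin\mathcal I$ a *candidate* if $\tilde\zeta_k^\top a_i\ge10\ell_i-3$. If there are candidates, choose one of lowest level and add it to $\mathcal I$. Set $(w_i)_s=\hat g_s^\top a_i-[g_s^\top a_i]$ for $s\le T$ and $(w_i)_s=0$ for $s>T$, and go to the next iteration.

3. **Recombination:** If there is no candidate, this is a *cutting iteration*. Set $s=T+1$ and $x_s=\mathbb E_{\nu_{T,\mathcal I}}\,y(x,u)\in\Omega$.

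4. **New Cut:** Let $\hat g_s$ be a $(V_s,M)$-sketch of $g_s$, where $V_s$ is spanned by $E$, $x_s$, and the $a_i$ with $i\in\mathcal I$. Let $b_s$ be the largest number not exceeding 12 for which the *gain* $\Phi_{s,\mathcal I}(0)-\Phi_{T,\mathcal I}(0)$ is at most $1/40$. Set $T=s$.

The gain is continuous and nondecreasing in $b_s$, and it vanishes when $b_s$ is sufficiently negative. Thus Step 4 is well defined.

Let $(T_k,\mathcal I_k)$ be the state at the start of iteration $k$, with $k=K$ denoting the final state, and let $\Phi_k=\Phi_{T_k,\mathcal I_k}(0)$. Let $\Xi$ be the $K\times n$ matrix with rows $\xi_s^\top=(\hat g_s-g_s)^\top$, completed by zero rows, and put $\zeta_k=\Xi^\top\alpha_k$. Finally, let $\mathcal V_j$ be the set of sums of at most $j$ vectors from $\{\pm a_1,\dots,\pm a_m\}$, repetitions allowed. Note that $|\mathcal V_j|\le(2m+1)^j$.

**Lemma 2.2** *With probability at least $0.95$, all levels are at least 1 and:*

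*(i) every sketch is within $e^{-L/2}$ of its exact version;*

*(ii) $|\xi_s^\top a_i|\le\rho^{-1/2}$ for all $s$ and $i$;*

*(iii) $\|\Xi v\|\le L^{-4}\|v\|$ for all $v\in\mathcal V_K$;*

*(iv) $|(\tilde\zeta_k-\zeta_k)^\top a_i|\le1$ for all $k<K$ and all $i$.*

**Proof.** Some level is below 1 with probability at most $m2^{-L}$. The expected distance between a sketch and its exact version is at most $2ne^{-L}$, and there are at most $2K^2$ sketches. Markov's inequality gives (i). Given (i), it suffices to prove the other bounds for exact versions, with the right-hand sides halved.

By (5), each inequality in (ii) fails with probability at most $2e^{-M/(C\rho)}\le e^{-L}$.

For (iii), fix $v$ and a unit vector $\beta\in\mathbb R^K$. Applying (5) conditionally to the successive cuts gives
$$\mathbb P\Big(\sum_s\beta_s(g_s^\sharp-g_s)^\top v>L^{-4}\|v\|/4\Big)\le e^{-ML^{-8}/C}=e^{-KL^2/C}.$$
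Take a union bound over $\mathcal V_K$ and over a $\frac12$-net of the unit sphere with at most $5^K$ points.

For (iv), we have $\|\Delta\|_\infty\le1$ by Lemma 2.3(a) below. By (5), the error along $a_i$ introduced by one execution of Step 1 exceeds $1/(2L)$ with probability at most $2e^{-L^2/C}$. Each $\tilde\zeta_k$ accumulates at most $1+\log_2K\le L$ such errors. A union bound completes the proof. ■

We denote this event by $\mathcal E$. Each entry $(w_i)_s$ is within $e^{-L/2}$ of $\xi_s^\top a_i$ on $\mathcal E$. For cuts preceding the activation of $i$ this holds by measurement, and for later cuts it holds because $a_i\in V_s$. Consequently, on $\mathcal E$,

$$\|w_i-\Xi a_i\|_1\le1,\qquad \|w_i\|_1\le2K.\tag{8}$$

### 2.3 The growth of the potential

In the analysis we use $\Phi_{T,\mathcal I}$ for all $T\le T_K$ and $\mathcal I\subseteq\mathcal I_K$, including pairs that the algorithm does not visit.

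**Lemma 2.3** *(a) The gradient $\alpha=\nabla\Phi_{T,\mathcal I}(0)$ exists, lies in $[0,1]^K$, vanishes beyond coordinate $T$, and satisfies*
$$0\le\Phi_{T,\mathcal I}(\beta)-\Phi_{T,\mathcal I}(0)-\alpha^\top\beta\le\|\beta\|^2/2 .$$

*(b) On $\mathcal E$, the value $\Phi_{T,\mathcal I}(\beta)$ is nondecreasing in $T$ and nonincreasing in $\mathcal I$, for every $\beta$.*

*(c) One has $\alpha^\top w_i\le10\ell_i$ for $i\in\mathcal I$. If $\mathcal I'\supseteq\mathcal I$ and $\alpha^\top w_i\le10\ell_i-1$ for all $i\in\mathcal I'\setminus\mathcal I$, then $\Phi_{T,\mathcal I'}(0)\ge\Phi_{T,\mathcal I}(0)-L|\mathcal I'\setminus\mathcal I|$.*

*(d) $\Phi_0\ge-2\rho L$.*

**Proof.** (a) Marginals of log-concave functions are log-concave (Prékopa's theorem, see [3]), so $\Phi_{T,\mathcal I}$ is convex. Keep the minimizer $y(x,u)$ fixed when shifting by $\beta$, use that $\varphi'$ is 1-Lipschitz, and apply Jensen's inequality. This gives the upper bound, with
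$$\alpha_s=\mathbb E_{\nu_{T,\mathcal I}}\,\varphi'\Big(h_s(y(x,u))-\sum_iu_i(w_i)_s\Big)\in[0,1],\qquad s\le T.$$
A convex function with this upper bound is differentiable at 0 with gradient $\alpha$. The lower bound follows.

(b) Monotonicity in $T$ holds because $\varphi\ge0$. For $i\notin\mathcal I$, since $\varphi$ is 1-Lipschitz,
$$Z_{T,\mathcal I\cup\{i\}}(\beta)=e^L\int_0^\infty e^{-10\ell_it}Z_{T,\mathcal I}(\beta-tw_i)\,dt\ge\frac{e^L}{10\ell_i+\|w_i\|_1}Z_{T,\mathcal I}(\beta).$$
The fraction is at least 1 by (8).

(c) For $i\in\mathcal I$ and $t>0$, translating $u_i$ in (7) gives $Z_{T,\mathcal I}(-tw_i)\le e^{10\ell_it}Z_{T,\mathcal I}(0)$. Letting $t\downarrow0$ proves the first claim. For the second, part (a) gives
$$Z_{T,\mathcal I}\Big(-\sum_{i\in\mathcal I'\setminus\mathcal I}u_iw_i\Big)\le Z_{T,\mathcal I}(0)\exp\Big(\sum_{i\in\mathcal I'\setminus\mathcal I}u_i\,\alpha^\top w_i\Big).$$
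Integration against $e^{L-10\ell_iu_i}du_i$ then contributes a factor of at most $e^L$ per index.

(d) For a compact convex set $Q\subset\mathbb R^j$, let $\mathcal W(Q)=(2\pi)^{-j/2}\int e^{-\operatorname{dist}(x,Q)^2/2}dx$ be its suitably normalized Wills functional. It is monotone under inclusion and multiplicative over products. McMullen's inequality [18, 23] states that $\log\mathcal W(Q)\le\mathbb E\max_{y\in Q}\gamma^\top y$ for a standard Gaussian vector $\gamma$.

By (4), $\Omega$ lies in the product of a cube of side $D$ in $E$ and of $\rho\operatorname{conv}\{a_i\}$ in $E^\perp$. Therefore
$$-\Phi_0\le\log\mathcal W(\Omega)\le\rho\log(1+D)+\rho\sqrt{2\log m}\le2\rho L.\qquad■$$

Two consequences hold on $\mathcal E$. First, at every iteration $k$,

$$\zeta_k^\top a_i\le10\ell_i+1\quad\text{for every index $i$ that is not a candidate.}\tag{9}$$

For active indices this follows from part (c) and (8). For the others, Lemma 2.2(iv) gives the stronger bound $10\ell_i-2$. Second, this stronger bound, (8), and part (c) show that

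$$\Phi_{T_k,\mathcal I'}(0)\ge\Phi_k-L|\mathcal I'\setminus\mathcal I_k|\quad\text{if $k$ is a cutting iteration and }\mathcal I_k\subseteq\mathcal I'\subseteq\mathcal I_K.\tag{10}$$

We next show that a sketched cut raises the potential with constant probability.

**Lemma 2.4** *For each cut $s$ there is an event $\mathcal G_s$, determined once its sketch is drawn and of conditional probability at least $1/24$ given the past, such that the gain equals $1/40$ on $\mathcal E\cap\mathcal G_s$.*

**Proof.** Condition on everything that precedes the sketch, including $g_s$. Let $(x,u)\sim\nu=\nu_{T,\mathcal I}$ be independent of the sketch, and write $y=y(x,u)$.

Replacing $x$ by $x+v$ increases $U_T$ by at most $v^\top(x-y)+\|v\|^2/2$. Translation invariance of the integral in (7) therefore gives
$$\mathbb E_\nu\, e^{v^\top(y-x)}\le e^{\|v\|^2/2}\qquad\text{for all }v.$$
Hence $\mathbb E_\nu x=\mathbb E_\nu y=x_s$, and $\nu(v^\top(x-y)>6)\le e^{-9/2}$ when $\|v\|\le2$. By Grünbaum's inequality for log-concave measures [16], every half-space containing the mean has measure at least $1/e$. Thus
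$$\nu\big(v^\top(y-x_s)\ge-6\big)\ge e^{-1}-e^{-9/2}>1/3\qquad\text{if }\|v\|\le2.$$

Split each $\gamma_l$ into its components along and orthogonal to $P_{V_s^\perp}g_s$. This yields
$$g_s^\sharp=P_{V_s}g_s+\kappa P_{V_s^\perp}g_s+\omega,$$
where $\kappa\ge0$, $\mathbb E\kappa=1$, and $\omega$ is symmetrically distributed given $\kappa$. (If $g_s\in V_s$, take $\kappa=1$ and $\omega=0$.) With probability at least $1/2$ we have $\kappa\le2$, and then the sum of the first two terms has norm at most 2. It follows that
$$(g_s^\sharp)^\top(y-x_s)\ge-6\tag{11}$$
has joint probability at least $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$. Let $\mathcal G_s$ be the event that the $\nu$-measure of (11) is at least $1/24$. Its probability is at least $1/24$.

Now work on $\mathcal E$, try $b_s=12$, and fix $(x,u)$ satisfying (11). Then $h_s(y)\ge5$. For $y'\in\Omega$ set
$$t=\|y'-y\|+\sqrt\rho\,\|p(y')-p(y)\|_1 .$$
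Negative entropy is 1-strongly convex in the $\ell_1$-norm, so the old objective in (6) is larger at $y'$ than at $y$ by at least $t^2/4$. On the other hand, (4), Lemma 2.2(i)–(ii), and $E\subseteq V_s$ give
$$\hat g_s^\top(y'-y)=g_s^\top(y'-y)+\xi_s^\top P_E(y'-y)+\rho\sum_i\big(p_i(y')-p_i(y)\big)\xi_s^\top a_i\ge-t-1 .$$
So either $t^2/4\ge1$, or $h_s(y')\ge2$ and $\varphi(h_s(y'))\ge1$.

Since $(w_i)_s=0$ for $i\in\mathcal I$, the new cut raises the minimum in (6) by at least 1 at every such $(x,u)$. On $\mathcal G_s$, the gain for $b_s=12$ is therefore at least $(1-e^{-1})/24>1/40$. Step 4 then makes the gain exactly $1/40$. ■

### 2.4 The number of activations

Activations lower the potential, so we must show that they are rare. The first step is to show that the weights follow a Hölder continuous path, after a change of time. Let

$$t_k=\sum_{j<k}\big(4|\Phi_{j+1}-\Phi_j|+8L\big).$$

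**Lemma 2.5** *On $\mathcal E$ one has $t_K\le16LK$, and $\|\alpha_{k'}-\alpha_k\|^2\le t_{k'}-t_k$ for all $k<k'$.*

**Proof.** Suppose that two potentials satisfy $F\le G$ pointwise. Applying Lemma 2.3(a) to both, at $\beta=\nabla F(0)-\nabla G(0)$, gives
$$\|\nabla F(0)-\nabla G(0)\|^2\le2\big(G(0)-F(0)\big).$$
By Lemma 2.3(b), the function $F=\Phi_{T_k,\mathcal I_{k'}}$ lies below the potentials of both states $k$ and $k'$. Hence
$$\|\alpha_{k'}-\alpha_k\|^2\le4(\Phi_k-F(0))+4(\Phi_{k'}-F(0)).$$
Let $j$ be the last index in $[k,k']$ with $T_j=T_k$. If $j=k'$, then $F(0)=\Phi_j$. Otherwise $j$ is a cutting iteration, and (10) gives $F(0)\ge\Phi_j-L(k'-k)$. In both cases the right-hand side is at most $t_{k'}-t_k$.

The potential increases only at cuts, each time by at most $1/40$. Iteration 0 is a cutting iteration, so (10) gives $\Phi_K\ge\Phi_{0,\mathcal I_K}(0)\ge\Phi_0-LK$. The total variation of $(\Phi_k)$ is thus at most $K/20+LK$, and $t_K\le16LK$. ■

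The next lemma is the central step. It shows that the whole error path has a short approximate description, which permits a union bound over the random levels even though the path depends on them. The proof combines a perceptron-type covering argument, as in [26], with random sampling of constraints, in the spirit of [5].

**Lemma 2.6** *Outside an event of probability at most $0.01$, on $\mathcal E$ there are at most $33K/L^2$ activations.*

**Proof.** *Step 1: one increment.* We work on $\mathcal E$. Suppose that $\|\beta\|^2\le jL^6$ for an integer $1\le j\le K$. We claim that some $v\in\mathcal V_j$ satisfies
$$|(\Xi^\top\beta-v/L)^\top a_i|\le1/L\qquad\text{for all }i.\tag{12}$$
Put $\zeta=\Xi^\top\beta$ and $v_0=0$. As long as (12) fails for $v_{l-1}$, choose $a^{(l)}\in\{\pm a_i\}$ with $(L\zeta-v_{l-1})^\top a^{(l)}>1$, and set $v_l=v_{l-1}+a^{(l)}$. If $j$ such steps were possible, summing would give
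$$L\zeta^\top v_j>j+\sum_{l\le j}v_{l-1}^\top a^{(l)}\ge\tfrac12\big(j+\|v_j\|^2\big)\ge\sqrt j\,\|v_j\| .$$
But Lemma 2.2(iii) gives $L\zeta^\top v_j\le L^{-3}\|\beta\|\|v_j\|\le\sqrt j\,\|v_j\|$. This proves the claim.

*Step 2: the whole path.* Let $J$ be the least integer with $2^JL^6>16LK$. Then $1\le J\le L-1$ and $2^J\le32K/L^5$. Consider the dyadic subintervals of $[0,2^JL^6)$ of lengths $2^jL^6$, $0\le j\le J$, and call the shortest ones *leaves*. If an interval $Q$ contains some $t_k$, let $k(Q)$ be the least such $k$. For the whole interval this index is 0, and $\zeta_0=0$.

Let $Q$ have length $2^jL^6$ with $j<J$, and let $Q'$ be its parent. If $Q$ contains some $t_k$, then Lemma 2.5 and Step 1 provide $v_Q\in\mathcal V_{2^{j+1}}$ satisfying (12) for $\beta=\alpha_{k(Q)}-\alpha_{k(Q')}$. Otherwise put $v_Q=0$. For a leaf $Q$, let $\hat\zeta_Q$ be the sum of $v_{Q''}/L$ over the proper dyadic subintervals $Q''$ that contain $Q$.

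If $t_k$ lies in the leaf $Q$, then $\|\alpha_k-\alpha_{k(Q)}\|\le L^3$. Since $\|\Xi a_i\|\le L^{-4}$, telescoping gives
$$|(\zeta_k-\hat\zeta_Q)^\top a_i|\le(J+1)/L\le1\qquad\text{for all }i.\tag{13}$$

*Step 3: a union bound.* For $1\le\ell\le L$, let $\mathcal A_\ell$ be the family of all sets
$$\Big\{i:\ \hat\zeta_Q^\top a_i\ge10\ell-5\ \text{ for some }Q\in\mathcal Q\Big\},\tag{14}$$
where $\mathcal Q$ ranges over all sets of leaves and each $v_Q$ ranges over its entire set $\mathcal V_{2^{j+1}}$. This family is deterministic, and
$$|\mathcal A_\ell|\le(2m+1)^{J2^{J+1}}\,2^{2^J}\le2^{L^22^J}.$$

Given which indices have level at most $\ell$, each of them has level exactly $\ell$ with probability $1/2$, independently. Thus, for a fixed set, the probability that it contains no index of level below $\ell$ but more than $B$ indices of level $\ell$ is at most $2^{-B}$. Take $B=L^22^J+L$. Outside an event of probability at most $L2^{-L}\le0.01$, this happens for no $\ell$ and no set in $\mathcal A_\ell$.

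*Step 4: counting.* Fix $\ell$. Consider the set (14) built from the actual vectors $v_Q$ and from the leaves that contain the times $t_k$ of the activations of level $\ell$.

At such an iteration, the activated index satisfies $\zeta_k^\top a_i\ge10\ell-4$ by Lemma 2.2(iv). By (13), it belongs to the set. An index $i'$ of lower level is not a candidate at that iteration, so $\zeta_k^\top a_{i'}\le10\ell-9$ by (9). Applying (13) to each of the chosen leaves shows that $i'$ does not belong to the set.

By Step 3 there are at most $B$ activations of level $\ell$. The total is at most $LB\le33K/L^2$. ■

### 2.5 The complexity in measurements

**Theorem 2.1** *Fix $x_*\in\Omega$. With probability at least $0.9$, Algorithm 2.1 makes at most $CK^2L^{10}$ measurements and selects a point $x_s$ with $g_s^\top(x_*-x_s)>-14$.*

**Proof.** Declare that $\mathcal G_s$ holds if cut $s$ is never made. By Lemma 2.4 and Azuma's inequality, with probability at least $0.99$ at least $K/100$ of the events $\mathcal G_s$, $s\le K/2$, hold. Assume this, together with $\mathcal E$ and the conclusion of Lemma 2.6. Then $T_K>K/2$, and the gains of the cuts $s<T_K$ add up to at least $K/4000$.

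Steps 2 and 4 use at most $CKM$ measurements in total. Each iteration belongs to at most $L$ of the ranges $(k^-,k]$, so Lemma 2.5 gives $\sum_k\|\alpha_k-\alpha_{k^-}\|^2\le16L^2K$. Step 1 therefore uses at most $CK^2L^6$ measurements. This proves the bound on the cost.

Suppose that $g_s^\top(x_*-x_s)\le-14$ for all $s$. Let $k$ be the last cutting iteration, and put $\beta=-\Xi P_{E^\perp}x_*$. Since $P_Ex_*-x_s\in V_s$,
$$h_s(x_*)+\beta_s=g_s^\top(x_*-x_s)+\xi_s^\top(P_Ex_*-x_s)+b_s\le-14+2De^{-L/2}+12\le0 .$$
Taking $y=x_*$ in (6) and using Lemma 2.3(b) gives $\Phi_{T_k,\mathcal I_k}(\beta)\le\Phi_{T_k,\emptyset}(\beta)\le\rho\log m$. By Lemma 2.3(a), (4), and (9),
$$\Phi_k\le\rho\log m-\alpha_k^\top\beta=\rho\log m+\rho\sum_ip_i(x_*)\,\zeta_k^\top a_i\le12\rho L.$$
Together with Lemma 2.3(d), this yields $\Phi_k-\Phi_0\le14\rho L\le14K/L^4$.

Now consider two consecutive cutting iterations with $a$ activations between them. If $a=0$, the potential increases by the gain of the first cut. If $a\ge1$, monotonicity in $T$ and (10) show that it decreases by at most $La$. In either case its increase is at least the gain minus $(L+1)a$. Summing,
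$$\Phi_k-\Phi_0\ge\frac K{4000}-\frac{33(L+1)K}{L^2}.$$
The two bounds are incompatible when $C_0$ is large. ■

## 3 Implementation by comparisons of feasible points

We keep the scaling $\varepsilon=28L$ and let $x_*$ be a minimizer of (1). The next lemma combines two known ideas: a convex function is nearly linear around a random point [15], and ratios of directional derivatives can be found by bisection [11, 24].

**Lemma 3.1** *Given $x\in\Omega$, one can generate a point $z\in\Omega$, using at most $CL$ comparisons, such that the following holds with probability at least $1-4e^{-L}$. Either $z$ is an $\varepsilon$-solution, or there is a vector $g$ with $\|g\|\le1$ and $g^\top(x_*-x)\le-14$, every subsequent measurement of which can be made with $CL$ comparisons. All compared points are feasible.*

**Proof.** Choose a cube $x'+[-2r,2r]^n$ contained in $\Omega\cap(x+\frac\varepsilon2\mathbb B)$, and draw $z$ uniformly from $x'+[-r,r]^n$. Almost surely $f$ is differentiable at $z$.

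Let $0<\tau\le r$. The function $\psi(v)=f(z+v)-f(z)-\nabla f(z)^\top v$ is convex and nonnegative, so
$$\max_{\|v\|_1\le\tau}\psi(v)\le\sum_{j=1}^n\big(f(z+\tau e_j)+f(z-\tau e_j)-2f(z)\big).$$
Integrating the $j$-th term in $z_j$ leaves two boundary integrals, each at most $\tau^2$ in absolute value. The right-hand side thus has mean at most $n\tau^2/r$. With probability at least $1-e^{-L}$, it is at most $e^Ln\tau^2/r$.

Assume this bound, and assume that $z$ is not an $\varepsilon$-solution. Then $\nabla f(z)^\top(x_*-z)<-\varepsilon$, so $\varepsilon/D\le\|\nabla f(z)\|\le1$. The unit vector $\bar g=\nabla f(z)/\|\nabla f(z)\|$ satisfies $\bar g^\top(x_*-x)\le-\varepsilon/2$.

Put $\tau'=\tau e^{-L}/\sqrt n$. For $\|v\|,\|v'\|\le e^L$, the points $z+\tau'v$ and $z+\tau'v'$ are feasible. Their values differ by $\tau'\|\nabla f(z)\|\,\bar g^\top(v-v')$, up to an error of at most $e^Ln\tau^2/r$. Choose $\tau$ small enough, depending only on $n,r,L,D$. Comparing the two points then reveals the sign of $\bar g^\top(v-v')$ whenever its absolute value exceeds $e^{-L}/2$.

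Draw $10L$ standard Gaussian vectors, replacing by zero any whose norm exceeds $e^L$. With probability at least $1-3e^{-L}$, none is replaced and their largest inner product with $\bar g$ lies in $[1.1,L]$. Successive comparisons select one of them, say $\gamma$, with $1\le\bar g^\top\gamma\le L$. Set $g=\bar g/(\bar g^\top\gamma)$. Then $\|g\|\le1$ and $g^\top(x_*-x)\le-\varepsilon/(2L)=-14$.

For a unit vector $v$ and $t\in[-1,1]$, comparing the displacements $v$ and $t\gamma$ reveals the sign of $g^\top v-t$, unless $|g^\top v-t|\le e^{-L}/2$. Bisection on $t$ therefore finds $g^\top v$ within $e^{-L}$ in $CL$ steps. ■

**Theorem 3.1** *Let $\Omega$ be a bounded polytope with nonempty interior, defined by $m$ inequalities, and let $0<\varepsilon\le D$. There is a randomized algorithm that makes at most $C\Lambda^{23}(1+q)^2$ comparisons, all between feasible points, and returns an $\varepsilon$-solution with probability at least $2/3$ for every convex, 1-Lipschitz function on $\Omega$.*

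**Proof.** Run Algorithm 2.1, applying Lemma 3.1 at each $x_s$ to obtain a point $z_s$ and the measurements. Stop if the measurement budget of Theorem 2.1 is exhausted, and return the best $z_s$. This takes at most $CK^2L^{11}\le C\Lambda^{23}(1+q)^2$ comparisons.

Call $s$ exceptional if $z_s$ is an $\varepsilon$-solution or the conclusion of Lemma 3.1 fails at $x_s$. For the analysis, consider a second run that coincides with the first until the first exceptional index, and from then on uses $g_s=0$ with exact measurements. Theorem 2.1 applies to this run. Before the first exceptional index we have $g_s^\top(x_*-x_s)\le-14$, so with probability at least $0.9$ an exceptional index is reached within the budget. Lemma 3.1 fails at some point with probability at most $4Ke^{-L}$. Hence some $z_s$ is an $\varepsilon$-solution with probability at least $2/3$. ■

## 4 A lower bound for every polytope

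We return to the original scaling and assume, as usual, that algorithms are measurable. The argument follows the posterior-mean method that Zhang, Zhang, Qi, and Lin [25] developed for the ball. Their theorem cannot simply be applied to a ball inside $\Omega$. For example, $[-1,1]^n$ contains no full-dimensional ball of radius above 1, yet at accuracy 1 it is nearly as hard as a ball of radius $\sqrt n$. We use instead that $\Omega$ contains most of the mass of a suitable Gaussian measure.

Call a probability law a *restricted Gaussian* if it has density proportional to $e^{-\|a\|^2/2}$ on a convex set, with respect to Lebesgue measure on the affine hull of that set. Point masses are included. Such a law is log-concave, and its covariance is at most $I$ by the Brascamp–Lieb inequality [3]. The next lemma is a slightly weaker form of the one-step inequality of [25], proved here for completeness.

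**Lemma 4.1** *Let $A_1,\dots,A_r$ be independent restricted Gaussians and let $x$ be fixed. Put $Y_j=A_j^\top x$ and $Y=\max_jY_j$, and let $j_*$ be the least maximizing index. Given $(j_*,Y)$, the $A_j$ are again independent restricted Gaussians, and*
$$\mathbb E\,\Big\|\sum_j\big(\mathbb E[A_j\mid j_*,Y]-\mathbb EA_j\big)\Big\|^2\le C\log^2(2r).$$

**Proof.** Each $Y_j$ is constant or has a density. If it is constant, the law of $A_j$ is unaffected, and we ignore that index. Among the others, the conditioning restricts $A_{j_*}$ to a hyperplane and every other $A_j$ to the half-space $\{A_j^\top x\le Y\}$. This proves the first assertion.

Let $F_j$ be the distribution function of $Y_j$, and let $\mu_j(t)=\mathbb E[A_j\mid Y_j=t]-\mathbb EA_j$. We claim that
$$\|\mu_j(t)\|\le C\log(e/\delta),\qquad\text{where }\delta=\min\{F_j(t),1-F_j(t)\}.\tag{15}$$
We use two facts about log-concave densities with mean zero and identity covariance. In dimensions one and two they are bounded by $Ce^{-\|\cdot\|/C}$ [13]. In dimension one they are at least $\min\{F,1-F\}/C$, where $F$ is the distribution function [2].

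For a unit vector $v$, write $v^\top(A_j-\mathbb EA_j)=aY'+bX'$ with $a^2+b^2\le1$. Here $Y'$ is the standardization of $Y_j$ and, if $b\ne0$, the pair $(X',Y')$ is log-concave with mean zero and identity covariance. At $Y_j=t$, the two facts give $|Y'|\le C\log(e/\delta)$ and bound the conditional density of $X'$ by $(C/\delta)e^{-|\cdot|/C}$. This implies (15).

Since $F_j(Y_j)$ is uniform on $[0,1]$, (15) gives $\mathbb E\max_j\|\mu_j(Y_j)\|^2\le C\log^2(2r)$. This controls the term $j=j_*$.

For $j\ne j_*$, write $F_j(Y)=e^{-\theta_j}$. The mean of $A_j$ moves by the average of $\mu_j$ over the lower tail of $Y_j$ that ends at the observed value $Y$. If $\theta_j\ge1/2$, integrating (15) over that tail bounds the move by $C\theta_j$. If $\theta_j<1/2$, we use $\mathbb E\mu_j(Y_j)=0$ and integrate over the upper tail, which gives $C\theta_j\log(e/\theta_j)$. Both bounds are at most $C(\theta_j+1/r)\log(2r)$.

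Finally, $\sum_j\theta_j\le-\log F_Y(Y)$, where $F_Y$ is the distribution function of $Y$. Since $\mathbb P(F_Y(Y)\le t)\le t$, this sum has second moment at most 2. ■

**Theorem 4.1** *Let $\Omega$ and $\varepsilon$ be as in Theorem 3.1. Suppose that a randomized algorithm makes $N$ exact evaluations, anywhere in $\mathbb R^n$, and returns an $\varepsilon$-solution with probability at least $2/3$ for every convex, 1-Lipschitz function on $\mathbb R^n$. Then $N\ge q^2/(C\Lambda^7)-n$.*

**Proof.** Take an optimal ellipsoid in (2), with its center as origin and with semi-axes $\sigma_1\ge\dots\ge\sigma_n$. Let $k$ maximize $k\min\{1,\sigma_k/\varepsilon\}$, and let $H$ be the maximum. Then
$$q\le C\Lambda\sum_j\min\{1,\sigma_j/\varepsilon\}\le C\Lambda\sum_{j\le n}H/j\le C\Lambda^2H.$$
For a large absolute constant $C_1$, set
$$r=\Big\lfloor\frac{H^2}{C_1k\log(2m)}\Big\rfloor .$$
If $r=0$, then $q^2\le C\Lambda^5n$ and there is nothing to prove. Assume $r\ge1$, and note that $k/r\ge C_1\log(2m)$.

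Let $V$ be the span of the $k$ longest axes. Let $A_1,\dots,A_r$ be independent standard Gaussian vectors in $V$, let $A=r^{-1/2}\sum_jA_j$, and define
$$f(x)=\frac1{4\sqrt k}\max_jA_j^\top x+\frac{\|x\|}{64\sqrt r},\qquad \sigma=\frac{\sigma_k}{\sqrt{2\log(100m)}} .$$
With probability at least $0.9$, the following hold for all $j$:
$$k/2\le\|A_j\|^2\le4k,\qquad\|A\|^2\le4k,\qquad A_j^\top A\ge\frac k{4\sqrt r},\qquad-\sigma A\in\Omega.\tag{16}$$
The first two statements are chi-square tail bounds. For the third, given $A_j$, the variable $A_j^\top A$ is Gaussian with mean $\|A_j\|^2/\sqrt r$ and variance at most $\|A_j\|^2$. When the first statement holds, it thus fails with probability at most $e^{-k/(128r)}$ for each $j$. For the fourth, $\sigma_kc_i^\top A$ has standard deviation $\sigma_k\|P_Vc_i\|\le\|Sc_i\|\le d_i$, so each constraint is violated with probability at most $1/(100m)$.

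Under (16), $f$ is convex and 1-Lipschitz, and
$$f(-\sigma A)\le-\frac\sigma{32}\sqrt{k/r}<-\varepsilon ,$$
by the choice of $r$. An $\varepsilon$-solution $\hat x$ must then have $f(\hat x)<0$. Since $\max_jA_j^\top\hat x\ge A^\top\hat x/\sqrt r$, the vector $v=\hat x/\|\hat x\|$ satisfies $A^\top v<-\sqrt k/16$. Define $v$ in this way from the output of the algorithm, with $v=0$ if $\hat x=0$. The probability that (16) holds and the algorithm succeeds is at least $0.6$, so
$$\mathbb E(A^\top v)^2\ge k/500 .$$

Now let $\mathcal F$ be generated by the random choices of the algorithm, the $N$ observed values, and the least maximizing index at each query. The norm term of $f$ is known, so Lemma 4.1 applies conditionally at every query. Orthogonality of martingale increments gives
$$\mathbb E\,\|\mathbb E[A\mid\mathcal F]\|^2\le CN\log^2(2r)/r.$$
Given $\mathcal F$, the vector $v$ is fixed and $A$ has covariance at most $I$. Therefore
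$$k/500\le1+CN\log^2(2r)/r .$$
Since $k\ge C_1$ is large and $r\le m$, we conclude that
$$N\ge\frac{rk}{C\Lambda^2}\ge\frac{H^2}{C\Lambda^3}\ge\frac{q^2}{C\Lambda^7}.\qquad■$$

Theorems 3.1 and 4.1 together give (3).

## 5 Conclusions

For Lipschitz convex objectives, the cost of derivative-free optimization under linear constraints is governed by a single quantity, the value $q$ of a regularized maximum-volume ellipsoid problem. Up to logarithmic factors and the cost of one finite-difference gradient, $q^2$ evaluations are necessary, and $q^2$ comparisons of feasible points suffice. The degeneracy of the vertices and the number of generators of the tangent cones play no role.

These are statements about queries. Algorithm 2.1 uses exact integrals, Section 3 uses very small steps and noiseless comparisons, and the power of $\Lambda$ has not been optimized. We make no claim that the evolution strategies of [6] attain the bound.

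Two questions remain open. The first is the exact complexity when it is below $n$, where our upper bound holds but need not be tight. The second is the extension to general convex bodies, since the factors of $\log m$ make (3) uninformative for sets that need exponentially many facets.

## References

[1] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 51:540–556, 2004.

[2] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27:1903–1921, 1999.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

[4] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

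[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[6] Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies for constrained optimization. *Comput. Optim. Appl.*, 62:323–346, 2015.

[7] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inform. Theory*, 61:2788–2806, 2015.

[8] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *Proceedings of STOC*, pages 715–724, 2010.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Comput. Optim. Appl.*, 72:525–559, 2019.

[10] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, New York, 1948.

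[11] M. O. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. In *Proceedings of AAAI*, 2021.

[12] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[13] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44:2756–2779, 2016.

[14] T. G. Kolda, R. M. Lewis, and V. Torczon. Stationarity results for generating set search for linearly constrained optimization. *SIAM J. Optim.*, 17:943–968, 2006.

[15] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Proceedings of COLT*, 2018.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

[17] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

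[18] P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 111:47–53, 1991.

[19] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 59:69–74, 1996.

[20] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

[21] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.*, 18(52):1–11, 2017.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, Cambridge, 2018.

[23] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 24:2172–2178, 1996.

[24] C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

[25] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

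[26] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2:527–550, 2002.
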